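# A Proximal Proof of the Characterization of Metric Regularity of Subdifferentials

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Aragón Artacho and Geoffroy: for a proper lower semicontinuous convex function on a real Hilbert space, metric subregularity of the subdifferential is equivalent to a local quadratic growth condition. The proof applies subregularity once, at a proximal point, and uses neither Ekeland's principle nor the Moreau–Rockafellar sum rule. Its only auxiliary result is the existence of proximal points, whose brief proof is included. In the same setting, we deduce their characterizations of strong subregularity, metric regularity, strong regularity and Lipschitz continuity of the inverse.

*Keywords:* Subdifferential, metric subregularity, metric regularity, quadratic growth, proximal point

*2020 Mathematics Subject Classification:* 49J52, 49J53

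## 1. Introduction

Let $H$ be a real Hilbert space, and let $\Gamma(H)$ be the set of proper lower semicontinuous convex functions $f:H\to\mathbb R\cup\{\infty\}$. For such a function, $u\in\partial f(x)$ means that $f(x)$ is finite and

$$f(y)\ge f(x)+\langle u,y-x\rangle\quad\text{for all }y\in H. \tag{1}$$

Aragón Artacho and Geoffroy [1] described five regularity properties of $\partial f$ by the growth of $f$. Their central result is the following; the terminology is recalled in Section 2.

**Theorem 1.1 ([1, Theorem 3.3]).** *Let $f\in\Gamma(H)$ and $\bar v\in\partial f(\bar x)$. Metric subregularity of $\partial f$ at $\bar x$ for $\bar v$ is equivalent to the existence of $c>0$ such that*

$$f(x)\ge f(\bar x)+\langle\bar v,x-\bar x\rangle+c\,d^2\big(x,(\partial f)^{-1}(\bar v)\big) \tag{2}$$

*for every $x$ in some neighborhood of $\bar x$.*

The substantial implication is from subregularity to growth. In [1] it is proved by contradiction: Ekeland's variational principle gives a minimizer of a nonsmooth perturbation of $f$, and the sum rule then gives a small subgradient. The same authors shortened this argument and extended it to Banach spaces in [2]. Further versions appear in [9], [7, Section 4] and [4, Section 28.2].

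The shortest version we know is that of Liao, Ding and Zheng [13, Section 3.3], written for weakly convex functions on sublevel sets in $\mathbb R^n$. It is direct, but it too rests on two theorems, namely Ekeland's principle and the identity between the slope of $f$ at $x$ and $d(0,\partial f(x))$. A different route passes through the Łojasiewicz inequality and then follows either the subgradient flow, as in Bolte, Nguyen, Peypouquet and Suter [3], or an infinite proximal sequence, as in Jin [10].

We show that a single proximal step suffices. Suppose that $\bar v=0$ and $\min f=0$, let $S=\operatorname{argmin} f$, and let $\kappa$ be the constant of subregularity. Write a point $x$ near $\bar x$ as $x=p+\kappa u$ with $u\in\partial f(p)$. Then

$$d(x,S)\le 2\kappa\|u\|\qquad\text{and}\qquad f(x)\ge\kappa\|u\|^2.$$

The first inequality comes from subregularity at $p$, and the second from (1). Eliminating $\|u\|$ gives (2).

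Thus the variational principle and the theorem that extracts a subgradient are both replaced by one elementary fact, due to Moreau [14] and proved like the existence of projections. The subgradient is given by a formula. The argument also yields $c=1/(4\kappa)$ on the whole ball where subregularity is assumed, whereas [2] yields $c<1/(4\kappa)$ on a ball of two thirds the radius. It does use the inner product and convexity, so it proves Theorem 1.1 in full but does not replace the Banach space and nonconvex extensions cited above.

Each of the two inequalities has precedents. Leventhal [12] applied subregularity at proximal points to obtain convergence rates. The first inequality is the estimate in Drusvyatskiy and Lewis [8, Theorem 3.4], who refer to earlier proofs for the equivalence with growth [8, Theorem 3.3]. Necoara, Nesterov and Glineur [15, Theorems 5 and 6] derived growth from the decrease in one projected gradient step, for functions with a Lipschitz gradient. Our contribution is to combine these ideas into a proof of Theorem 1.1, which, to our knowledge, has not been recorded.

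Section 2 fixes notation and definitions. Section 3 opens with the complete proof of Theorem 1.1, contained in Theorems 3.1 and 3.2, and then deduces the other four characterizations of [1].

## 2. Background material

We write $\mathbb B_a(x)$ for the closed ball with center $x$ and radius $a$, with $\mathbb B_\infty(x)=H$. We set $d(x,C)=\inf_{z\in C}\|x-z\|$, so that $d(x,\emptyset)=\infty$. In the next two definitions, $F:H\rightrightarrows H$ is a set-valued mapping, $F^{-1}(v)=\{x\mid v\in F(x)\}$, and $\bar v\in F(\bar x)$.

**Definition 2.1.** We call $F$ *metrically subregular* at $\bar x$ for $\bar v$ if, for some $\kappa>0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar v$,

$$d(x,F^{-1}(\bar v))\le\kappa\,d(\bar v,F(x)\cap V)\quad\text{for all }x\in U. \tag{3}$$

We call it *strongly subregular* there if this holds with $\|x-\bar x\|$ on the left-hand side.

Inequality (3) remains true when $U$ and $V$ are made smaller.

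**Definition 2.2.** We call $F$ *metrically regular* at $\bar x$ for $\bar v$ if, for some $\kappa,a,b>0$,

$$d(x,F^{-1}(v))\le\kappa\,d(v,F(x))\quad\text{for all }x\in\mathbb B_a(\bar x),\ v\in\mathbb B_b(\bar v). \tag{4}$$

We call it *strongly regular* there if, in addition, $\bar x$ has a neighborhood that meets $F^{-1}(v)$ in exactly one point for every $v$ near $\bar v$. Following [1], we call $F^{-1}$ *Lipschitz continuous* at $\bar v$ if (4) holds with $a=\infty$.

We use the usual normalization by an affine function. For $f\in\Gamma(H)$ and $v\in H$, put $S_v:=(\partial f)^{-1}(v)$. By (1), this is the set of minimizers of $f-\langle v,\cdot\rangle$, so it is convex. When it is nonempty, the function

$$f_v(x):=f(x)-f(\tilde x)-\langle v,x-\tilde x\rangle,\qquad\tilde x\in S_v,$$

belongs to $\Gamma(H)$ and does not depend on the choice of $\tilde x$. Directly from (1),

$$f_v\ge0,\qquad\{x\mid f_v(x)=0\}=S_v,\qquad\partial f_v(x)=\partial f(x)-v. \tag{5}$$

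In this notation, (2) reads $f_{\bar v}(x)\ge c\,d^2(x,S_{\bar v})$.

## 3. Characterization of the regularity properties

Our only tool is the existence of proximal points. We need it just for nonnegative functions, and we include the classical proof.

**Theorem 3.1 (Moreau [14]).** *Let $g\in\Gamma(H)$ be nonnegative and let $t>0$. Every $x\in H$ can be written as $x=p+tu$ with $u\in\partial g(p)$.*

**Proof.** The function $\varphi:=g+\frac1{2t}\|\cdot-x\|^2$ has a finite infimum $m$. For $y,z\in\operatorname{dom}g$ and $0<s<1$, convexity of $g$ and expansion of the square give

$$m\le\varphi(sy+(1-s)z)\le s\varphi(y)+(1-s)\varphi(z)-\frac{s(1-s)}{2t}\|y-z\|^2.$$

The case $s=1/2$ shows that a minimizing sequence is Cauchy. Its limit $p$ satisfies $\varphi(p)=m$ by lower semicontinuity. Now take $z=p$, subtract $m$, divide by $s$ and let $s\downarrow0$. We get $\varphi(y)\ge\varphi(p)+\frac1{2t}\|y-p\|^2$, which expands to $g(y)\ge g(p)+\langle u,y-p\rangle$ with $u=(x-p)/t$. □

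We now prove Theorem 1.1, with explicit constants.

**Theorem 3.2.** *Let $f\in\Gamma(H)$, $\bar v\in\partial f(\bar x)$, $\kappa>0$ and $a\in(0,\infty]$.*

*(i) If $\partial f$ satisfies (3) with $U=\mathbb B_a(\bar x)$ and $V=\mathbb B_{a/\kappa}(\bar v)$, then (2) holds for all $x\in U$ with $c=1/(4\kappa)$.*

*(ii) If (2) holds at a point $x\in H$ with some $c>0$, then $d(x,S_{\bar v})\le c^{-1}d(\bar v,\partial f(x))$.*

*In particular, Theorem 1.1 holds.*

**Proof.** Put $g:=f_{\bar v}$ and $S:=S_{\bar v}$, and recall (5).

(i) Given $x\in U$, use Theorem 3.1 to write $x=p+\kappa u$ with $u\in\partial g(p)$. Since $\langle u,p-\bar x\rangle\ge g(p)\ge0$, we have

$$\|p-\bar x\|^2+\kappa^2\|u\|^2\le\|x-\bar x\|^2. \tag{6}$$

Hence $p\in U$ and $\bar v+u\in\partial f(p)\cap V$, so (3) gives $d(p,S)\le\kappa\|u\|$. As $\|x-p\|=\kappa\|u\|$, it follows that $d(x,S)\le2\kappa\|u\|$. Therefore

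$$g(x)\ge g(p)+\langle u,x-p\rangle\ge\kappa\|u\|^2\ge\frac1{4\kappa}\,d^2(x,S).$$

(ii) This is the standard argument, as in [2]. For all $u\in\partial g(x)$ and $z\in S$,

$$c\,d^2(x,S)\le g(x)\le\langle u,x-z\rangle\le\|u\|\,\|x-z\|.$$

Taking the infimum over $z$ yields $c\,d(x,S)\le\|u\|$, as required.

Theorem 1.1 follows because any neighborhoods in (3) can be shrunk to those in (i), while (ii) gives (3) with $V=H$. □

**Remark 3.3.** Although Theorem 1.1 does not require it, repeating the step improves the constant in (i) to $c=1/(2\kappa)$ on the same ball. This value is optimal, as $f(x)=x^2/(2\kappa)$ on $\mathbb R$ shows. The constant is known (see [8, Theorem 3.3] for sublevel sets in $\mathbb R^n$), and summation along a proximal sequence is the method of [10].

Keep the hypothesis of (i) and the notation of its proof. Then $d(p,S)\le\kappa\|u\|$ for all $p\in U$ and $u\in\partial g(p)$. Indeed, this follows from (3) if $\kappa\|u\|\le a$, and from $d(p,S)\le a$ otherwise.

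Fix $t>0$ and $x_0\in U$ with $g(x_0)<\infty$. Choose successively $x_n$ and $u_n\in\partial g(x_n)$ with $x_{n-1}=x_n+tu_n$. By (6) with $t$ in place of $\kappa$, every $x_n$ lies in $U$. For $n\ge1$, the distances $d_n:=d(x_n,S)$ thus satisfy $d_n\le\kappa\|u_n\|$ and $d_{n-1}\le d_n+t\|u_n\|$. Together with (1), this gives

$$d_{n-1}^2-d_n^2\le(2\kappa+t)\,t\|u_n\|^2\le(2\kappa+t)\big(g(x_{n-1})-g(x_n)\big).$$

The second inequality shows that $\sum\|u_n\|^2<\infty$, so $d_n\to0$. Summing over $n$ gives $d_0^2\le(2\kappa+t)g(x_0)$, and the claim follows on letting $t\downarrow0$.

We turn to the other characterizations, beginning with strong subregularity.

**Theorem 3.4 ([1, Theorem 3.5]).** *Let $f\in\Gamma(H)$ and $\bar v\in\partial f(\bar x)$. Strong subregularity of $\partial f$ at $\bar x$ for $\bar v$ is equivalent to the existence of $c>0$ such that*

$$f(x)\ge f(\bar x)+\langle\bar v,x-\bar x\rangle+c\|x-\bar x\|^2\quad\text{for all }x\text{ near }\bar x.$$

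**Proof.** Either property makes $\bar x$ an isolated point of the convex set $S_{\bar v}$, so $S_{\bar v}=\{\bar x\}$. Then $d(x,S_{\bar v})=\|x-\bar x\|$, and Theorem 3.2 applies. □

Since Theorem 3.2 specifies both the ball and the constant, it can be applied uniformly in $v$. This settles the case of metric regularity.

**Theorem 3.5 ([1, Theorem 3.6]).** *Let $f\in\Gamma(H)$ and $\bar v\in\partial f(\bar x)$. Metric regularity of $\partial f$ at $\bar x$ for $\bar v$ is equivalent to the existence of $c>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar v$ such that, for every $v\in V$, the set $S_v$ is nonempty and*

$$f(x)\ge f(\tilde x)+\langle v,x-\tilde x\rangle+c\,d^2(x,S_v)\quad\text{for all }x\in U,\ \tilde x\in S_v. \tag{7}$$

**Proof.** Suppose that $\partial f$ satisfies (4), where we may take $a$ and $b$ finite. Put $r:=\min\{a/3,\kappa b\}$ and let $\|v-\bar v\|<r/\kappa$. Then $d(\bar x,S_v)\le\kappa\|v-\bar v\|<r$, so there is $z\in S_v$ with $\|z-\bar x\|<r$. Consequently

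$$\mathbb B_r(\bar x)\subset\mathbb B_{2r}(z)\subset\mathbb B_a(\bar x).$$

By (4), Theorem 3.2(i) applies to the pair $(z,v)$ with radius $2r$. It gives $f_v(x)\ge d^2(x,S_v)/(4\kappa)$ for all $x\in\mathbb B_r(\bar x)$, which is (7).

Conversely, for each $v\in V$ choose $\tilde x\in S_v$ and apply Theorem 3.2(ii) to the pair $(\tilde x,v)$. This gives $d(x,S_v)\le c^{-1}d(v,\partial f(x))$ for all $x\in U$. □

The last two characterizations require that $S_v$ be a single point. This is a known consequence of monotonicity, going back to Kenderov [11]; see also [5], [6, Section 3G] and [16]. We give a version of the usual argument.

**Proposition 3.6.** *Let $f\in\Gamma(H)$ and $\bar v\in\partial f(\bar x)$, and suppose that $\partial f$ satisfies (4). If $\|v-\bar v\|<\min\{b,a/\kappa\}$, then $S_v$ consists of one point, which lies in $\mathbb B_a(\bar x)$. In particular, $\partial f$ is strongly regular at $\bar x$ for $\bar v$.*

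**Proof.** Since $d(\bar x,S_v)\le\kappa\|v-\bar v\|<a$, there is $z\in S_v\cap\mathbb B_a(\bar x)$. Suppose that also $z+h\in S_v$. Choose $t\in(0,1/\kappa)$ so small that $w:=v+th\in\mathbb B_b(\bar v)$.

For $y\in S_w$, adding the subgradient inequalities at $y$ and at $z+h$ gives $\langle h,y-z-h\rangle\ge0$, whence $\|y-z\|\ge\|h\|$. Thus

$$\|h\|\le d(z,S_w)\le\kappa\,d(w,\partial f(z))\le\kappa t\|h\|,$$

and so $h=0$. □

**Corollary 3.7 ([1, Corollary 3.9]).** *Let $f\in\Gamma(H)$ and $\bar v\in\partial f(\bar x)$. Metric regularity and strong regularity of $\partial f$ at $\bar x$ for $\bar v$ are each equivalent to the following condition: there are $c>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar v$ such that, for every $v\in V$, the set $S_v$ is a singleton $\{\tilde x\}$ and*

$$f(x)\ge f(\tilde x)+\langle v,x-\tilde x\rangle+c\|x-\tilde x\|^2\quad\text{for all }x\in U. \tag{8}$$

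**Proof.** When $S_v=\{\tilde x\}$, inequalities (7) and (8) coincide. The assertion therefore follows from Theorem 3.5 and Proposition 3.6. □

The global statement corresponds to an infinite radius in Theorem 3.2.

**Theorem 3.8 ([1, Theorem 3.10]).** *Let $f\in\Gamma(H)$ and $\bar v\in\partial f(\bar x)$. Lipschitz continuity of $(\partial f)^{-1}$ at $\bar v$ is equivalent to the existence of $c>0$ and a neighborhood $V$ of $\bar v$ such that, for every $v\in V$, some $\tilde x\in H$ satisfies (8) with $U=H$. In that case $S_v=\{\tilde x\}$.*

**Proof.** Suppose that (4) holds for $\partial f$ with $a=\infty$. For $v$ near $\bar v$, Proposition 3.6 shows that $S_v$ is a singleton $\{\tilde x\}$. Theorem 3.2(i), applied to $(\tilde x,v)$ with $a=\infty$, gives (8) on $H$ with $c=1/(4\kappa)$.

Conversely, (8) with $U=H$ makes $\tilde x$ the unique minimizer of the proper function $f-\langle v,\cdot\rangle$, so $S_v=\{\tilde x\}$. Theorem 3.2(ii) then gives $d(x,S_v)\le c^{-1}d(v,\partial f(x))$ for all $x\in H$ and $v\in V$. □
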